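\documentclass[12pt]{amsproc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\cl}{cl}
\title[Euclidean embeddings for threshold orders]{The exact size of euclidean embeddings for threshold orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Suppose one alternative is preferred to another when it is better, by more than a threshold, on each of $m$ continuous criteria. We prove that if the criteria are $C^1$ and irredundant at some point of a euclidean domain, and the thresholds are positive and sufficiently small, then it takes exactly $4m$ continuous utility functions to represent the preference, and exactly $3m$ if continuity is dropped. It follows that the bound $3m$ on the dimension of an intersection of $m$ semiorders is attained for every $m$. Luce's semiorder on $\mathbb R$, which has been claimed to need uncountably many continuous functions, needs exactly four. Under the same hypotheses, an embedding in the Pareto order needs continuum many coordinates.
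\end{abstract}
\maketitle

\section{Size of the embedding}

Nishimura and Ok~\cite{ok} and Carr~\cite{carr} ask when a strict preference $\succ$ on a topological space $X$ has a \textit{euclidean embedding}. This is a family $\mathcal V$ of maps $v:X\to\mathbb R$, preferably continuous, such that
\begin{align}\label{embed}
x\succ y\quad\iff\quad v(x)>v(y)\ \text{ for all }v\in\mathcal V.
\end{align}
Equivalently, $y$ is weakly preferred to $x$ when some $v\in\mathcal V$ has $v(y)\geq v(x)$. We ask how small $\mathcal V$ can be. The preferences we treat combine two situations discussed in \cite{carr}: Luce's agent~\cite{luce}, who cannot perceive small differences, and the planner or consumer who requires several criteria to agree.

\begin{define}
Let $u_1,\dots,u_m:X\to\mathbb R$ be continuous and let $\epsilon_1,\dots,\epsilon_m\geq0$. The \textit{threshold order} with these \textit{criteria} and \textit{thresholds} is the relation $Q=\{(x,y):x\succ y\}$, where
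\begin{align*}
x\succ y\quad\iff\quad u_i(x)>u_i(y)+\epsilon_i\ \text{ for }i=1,\dots,m.
\end{align*}
It is asymmetric, transitive and open in $X\times X$.
\end{define}

Without thresholds the $m$ criteria are themselves an embedding. Theorem~\ref{main} gives the exact cost of small thresholds when the criteria are $C^1$ and irredundant at some point (Definition~\ref{irr}). Each positive threshold then costs two more functions, and a third if the embedding is to be continuous.

The closest earlier result is Rabinovitch's theorem~\cite{rabinovitch} that a finite semiorder, that is, a finite threshold order with one criterion, has dimension at most three, and that three occurs. Trotter and Bogart~\cite{trotterbogart} studied intersections of $m$ semiorders, whose dimension is therefore at most $3m$. We know of no earlier example attaining this bound for $m\geq2$. Attainment does not follow formally from the case $m=1$, since dimension is not additive under products~\cite{bergman}, nor for threshold orders in general (Example~\ref{coarse}). For continuous embeddings, \cite{carr} asserts that Luce's semiorder needs uncountably many functions and that continuity never changes the dimension. We shall see that both assertions are false. None of the results of \cite{carr} is used below.

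\begin{define}
A map $v$ \textit{vetoes} the pair $(x,y)$ if $v(x)\leq v(y)$. Thus \eqref{embed} says that the pairs vetoed by members of $\mathcal V$ are exactly those outside $Q$. For an integer $p\geq0$, let $d_p(Q)$ be the least size of an embedding with at most $p$ discontinuous members. We call $d_0(Q)$ the \textit{continuous dimension}. The \textit{order dimension} $d(Q)$ is the least number of strict linear orders whose intersection is $Q$~\cite{dushnik}.
\end{define}

In Sections 1 and 2 we allow members of $\mathcal V$ to take values in any linearly ordered set, and count those which are not real-valued as discontinuous. This only strengthens the lower bounds, and the embeddings in our upper bounds are real-valued.

We begin with the construction. The case $r=3$ below is a form of Rabinovitch's theorem. Selecting a point from each interval $[s-1,s]$ is the device of marking functions, as used by Bosek, Kloch, Krawczyk and Micek~\cite{bosek}. They also met a need for a fourth coordinate, in the different setting of an on-line game on finite semiorders.

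\begin{lem}\label{upper}
For $r\in\{3,4\}$, define $f_r:\mathbb R\to\mathbb R$ by $f_r(s+r/2)=f_r(s)+r/2$ and, for $0\leq s<r/2$,
\begin{align*}
f_r(s)=\begin{cases}s&0\leq s<1/2,\\ |s-1|&1/2\leq s<3/2,\\ 3s-4&3/2\leq s<2.\end{cases}
\end{align*}
The $r$ functions $s\mapsto f_r(s-j/2)$, $0\leq j<r$, are an embedding of the order $s>t+1$ on $\mathbb R$. For $r=4$ they are continuous.
\end{lem}

\begin{proof}
The pieces of $f_4$ agree at their endpoints, so $f_4$ is continuous. Write $f=f_r$. We have $s-1\leq f(s)\leq s$ everywhere. Hence $s>t+1$ implies $f(s)>f(t)$, and likewise for each translate of $f$.

Now let $s\leq t+1$. Every translate of $f$ by a multiple of $1/2$ differs by a constant from one of the listed functions. So it suffices to show that $f$ vetoes some shift of $(s,t)$ by a multiple of $1/2$. Shift so that $0\leq t<1/2$, whence $f(t)=t$. If $s\leq t$, then $f(s)\leq s\leq t$. If $1-t\leq s\leq1+t$, then $f(s)=|s-1|\leq t$. If $t<s<1-t$, then
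\begin{align*}
f(s+1/2)=|s-1/2|<1/2-t=f(t+1/2).
\end{align*}
These cases are exhaustive.
\end{proof}

For the lower bound we isolate one criterion by making all the others increase substantially. In the next lemma, $s$ stands for the isolated criterion and the \textit{height} $h$ for the others. Nothing is assumed about two points at the same height.

\begin{lem}\label{ladder}
There are no maps $w_1,w_2,w_3$ from $[0,8]\times\{0,1,\dots,200\}$ to linearly ordered sets, with $w_3$ real-valued and continuous, such that for all $s,s'$ and all $h<h'$,
\begin{align}\label{lad}
s'>s+1\quad\iff\quad w_j(s',h')>w_j(s,h)\ \text{ for }j=1,2,3.
\end{align}
\end{lem}

\begin{proof}
Suppose there are such maps. Call the heights $1,\dots,199$ \textit{inner}. For $s\in[1,7]$ and inner $h$, put
\begin{align*}
A(s,h)&=\{j:w_j(s+1,g)\leq w_j(s,h)\text{ for some }g>h\},\\
B(s,h)&=\{j:w_j(s,h)\leq w_j(s-1,g)\text{ for some }g<h\}.
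\end{align*}
Both sets are non-empty by \eqref{lad}. They are disjoint, since a common element $j$ would give $w_j(s+1,g')\leq w_j(s-1,g)$ with $g<g'$. Moreover, if $s<s'$ and $h<h'$, then
\begin{align}\label{star}
j\in B(s,h)\cup A(s',h')\quad\implies\quad w_j(s',h')>w_j(s,h).
\end{align}
Indeed, in the first case $w_j(s,h)\leq w_j(s-1,g)<w_j(s',h')$ for some $g<h$. In the second, $w_j(s',h')\geq w_j(s'+1,g)>w_j(s,h)$ for some $g>h'$.

\textit{Step 1: the sets $A$ and $B$ are usually singletons.} Call $(s,h)$ \textit{full} if $A(s,h)\cup B(s,h)=\{1,2,3\}$. At any other point both sets are singletons. Call $s\in[1,7]$ \textit{regular} if $(s,h)$ is full for at most six inner heights.

There are six possible values of $A$. So an irregular $s$ has heights $h<h'$ at which it is full with the same set $A$. If $s<s'$ share these data $(h,h',A)$, then $B(s,h)\cup A(s',h')=\{1,2,3\}$, and so $s'>s+1$ by \eqref{star} and \eqref{lad}. There are finitely many possible data, so only finitely many $s$ are irregular.

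\textit{Step 2: the singletons usually do not depend on the height.} Suppose $s$ and $s+1$ are regular. Let $G_s$ be the set of inner heights at which neither is full; it omits at most $12$ inner heights. For $h<h'$ in $G_s$, some $j=j(h,h')$ satisfies $w_j(s+1,h')\leq w_j(s,h)$, and then $A(s,h)=\{j\}=B(s+1,h')$. Thus $j(h,h')$ is determined by either of its arguments, and
\begin{align*}
j(h,h')=j(h,\max G_s)=j(\min G_s,\max G_s).
\end{align*}
Call this common value $\rho(s)$.

Let $D$ be the set of $s\in[2,6]$ for which $s-1$, $s$ and $s+1$ are regular. It is cofinite in $[2,6]$. For $s\in D$ we have
\begin{align}\label{roles}
A(s,h)=\{\rho(s)\}\quad\text{and}\quad B(s,h)=\{\rho(s-1)\}
\end{align}
for every $h\in G_{s-1}\cap G_s$ other than $\max G_s$ and $\min G_{s-1}$. This excludes at most $20$ inner heights. In particular $\rho(s)\neq\rho(s-1)$.

\textit{Step 3: the use of continuity.} Write $s\to s'$ if there is a set $E$ of at most $40$ heights such that $w_3(s',h')\leq w_3(s,h)$ for all inner $h<h'$ outside $E$. This relation is closed, because $w_3$ is continuous and there are finitely many choices of $E$. Also
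\begin{align}\label{chain}
s_0\to s_1\to\dots\to s_r\ \text{ with }1\leq r\leq4\quad\implies\quad s_r\leq s_0+1.
\end{align}
To see this, choose inner heights $h_0<\dots<h_r$ avoiding the at most $160$ exceptional ones. Then $w_3(s_r,h_r)\leq w_3(s_0,h_0)$, and \eqref{lad} applies.

Let $R$ be the closure of $\{s:\rho(s)=3\}$. By Step 2 and closedness, $s\to s+1$ for every $s\in R$. Call an interval $(a,b)$ \textit{free} if $2\leq a<b\leq6$, $b\leq a+1$, and neither $(a,b)$ nor $(a-1,b-1)$ meets $R$. We claim that one can then pass from $a$ to $b$ by at most two arrows.

For $s\in D\cap(a,b)$ we have $\{\rho(s),\rho(s-1)\}=\{1,2\}$. Put $D_j=\{s\in D\cap(a,b):\rho(s)=j\}$ for $j=1,2$. Let $s<s'$ lie in the same $D_j$, and let $h<h'$ be inner heights at which \eqref{roles} holds for both $s$ and $s'$. Then $B(s,h)\cup A(s',h')=\{1,2\}$. Since $s'\leq s+1$, \eqref{star} and \eqref{lad} force $w_3(s',h')\leq w_3(s,h)$. Hence $s\to s'$, and by closedness the same holds for $s<s'$ in $\cl D_j$.

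The sets $\cl D_1$ and $\cl D_2$ cover $[a,b]$. If one of them contains both endpoints, then $a\to b$. Otherwise connectedness gives a point $c\in\cl D_1\cap\cl D_2$. It cannot be an endpoint, so $a\to c\to b$. This proves the claim.

\textit{Step 4: the contradiction.} If $R$ misses $(1,4)$, then $(2,3)$ and $(3,4)$ are free. At most four arrows then lead from $2$ to $4$, contrary to \eqref{chain}.

So take $s\in R\cap(1,4)$. By \eqref{chain}, no two points of $R$ differ by exactly $1$. Hence $t=\max(R\cap[s,s+1])$ satisfies $t<s+1<5$ and $t+1\notin R$. For small $\delta>0$, the interval $(t,t+\delta)$ misses $R$ by the choice of $t$, and $(t+1,t+1+\delta)$ misses $R$ because $R$ is closed. The latter interval is therefore free. Since $t\to t+1$, at most three arrows lead from $t$ to $t+1+\delta$, again contrary to \eqref{chain}.
\end{proof}

A member of an embedding may serve different criteria in different parts of $X$, so we count the functions locally. For the next two lemmas, fix a threshold order with all $\epsilon_i\leq1$ and an embedding $\mathcal V$ of it. For $z\in\mathbb R^m$, let $\mathcal V_i(z)$ be the set of $v\in\mathcal V$ which veto some pair $(x,y)$ satisfying
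\begin{align*}
u_i(x),u_i(y)\in[z_i,z_i+8],\qquad u_j(y)+10<z_j<u_j(x)-10\quad(j\neq i).
\end{align*}
The following is an instance of the alternating cycle argument of Trotter and Moore~\cite{trottermoore}.

\begin{lem}\label{disjoint}
For each $z$, the sets $\mathcal V_1(z),\dots,\mathcal V_m(z)$ are pairwise disjoint.
\end{lem}

\begin{proof}
Suppose $(x,y)$ witnesses $v\in\mathcal V_i(z)$ and $(x',y')$ witnesses $v\in\mathcal V_j(z)$, with $i\neq j$. Every criterion is greater at $x$ than at $y'$ by more than $2$, so $x\succ y'$. Symmetrically $x'\succ y$. Then $v(x)>v(y')\geq v(x')>v(y)\geq v(x)$, which is absurd.
\end{proof}

Call a subset of $\mathcal V$ \textit{large} if it has at least four members, or has three members which are all discontinuous. Otherwise call it \textit{small}. Subsets of small sets are small. Put $N=200^3$.

\begin{lem}\label{large}
Suppose $\epsilon_i>0$, and let $z^1,\dots,z^N\in\mathbb R^m$ have the same $i$th coordinate $c$. Let $\gamma_0,\dots,\gamma_N:[0,8]\to X$ be continuous paths with $u_i(\gamma_h(s))=c+s\epsilon_i$, such that
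\begin{align}\label{between}
u_j(\gamma_h(s))+10<z^g_j<u_j(\gamma_{h'}(s'))-10
\end{align}
for all $s,s'$ whenever $j\neq i$ and $h<g\leq h'$. Then $\mathcal V_i(z^g)$ is large for some $g$.
\end{lem}

\begin{proof}
The hypotheses imply that for $h<h'$ we have $\gamma_{h'}(s')\succ\gamma_h(s)$ if and only if $s'>s+1$. For integers $0\leq a<b\leq N$, let $T[a,b]$ be the set of $v\in\mathcal V$ which veto some pair $(\gamma_{h'}(s'),\gamma_h(s))$ with $h\leq a$ and $h'\geq b$. This set is non-empty, is contained in $\mathcal V_i(z^b)$, and can only grow when the interval shrinks.

Suppose every $\mathcal V_i(z^g)$ is small. Then every $T[a,b]$ is small and has one, two or three members. Divide $[0,N]$ into $200$ equal parts. If $T$ is strictly larger on some part, pass to that part and repeat. This can happen at most twice. We thus reach an interval $[a,b]$, of length divisible by $200$, each of whose $200$ parts has the same set $T=T[a,b]$.

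Keep only the paths indexed by the $201$ division points of $[a,b]$. Any two division points enclose one of the parts. So if $h<h'$ are division points, every $v\in\mathcal V$ which vetoes $(\gamma_{h'}(s'),\gamma_h(s))$ lies in $T$. After renumbering the heights, the maps $(s,h)\mapsto v(\gamma_h(s))$ for $v\in T$ therefore satisfy the equivalence \eqref{lad}. If $|T|<3$, add copies of the map $(s,h)\mapsto s$, which preserves that equivalence. In either case we have three maps, one of them continuous. This contradicts Lemma~\ref{ladder}.
\end{proof}

The main theorem needs a hypothesis to exclude criteria which merely repeat the others.

\begin{define}\label{irr}
Let $x_0$ be an interior point of $X\subset\mathbb R^n$. The criteria are \textit{irredundant at $x_0$} if they are $C^1$ near $x_0$, their derivatives $\lambda_i=Du_i(x_0)$ are non-zero, and for each $i$ there is a vector $\xi_i$ with
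\begin{align*}
\lambda_i(\xi_i)=0\quad\text{and}\quad\lambda_j(\xi_i)>0\ \text{ for all }j\neq i.
\end{align*}
\end{define}

In words, each agent can be left indifferent to first order while all the others gain. Linear independence of the $\lambda_i$ is sufficient. It is not necessary: on $\mathbb R^3$, any number of criteria
\begin{align}\label{circle}
u_i(x)=x_1\cos\theta_i+x_2\sin\theta_i+x_3
\end{align}
with distinct $\theta_i\in[0,2\pi)$ are irredundant, as $\xi_i=(-\cos\theta_i,-\sin\theta_i,1)$ shows.

\begin{thm}\label{main}
Let $Q$ be a threshold order with $m$ criteria, exactly $k$ of which have positive thresholds. For every integer $p\geq0$,
\begin{align}\label{formula}
d_p(Q)\leq m+3k-\min\{k,\lfloor p/3\rfloor\}.
\end{align}
If $X\subset\mathbb R^n$ and the criteria are irredundant at some point, there is an $\eta>0$ such that equality holds for every $p$ whenever all thresholds are at most $\eta$. For irredundant linear criteria on $X=\mathbb R^n$, equality holds for all thresholds.
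\end{thm}

\begin{proof}
A union of embeddings of several orders is an embedding of their intersection. If $\epsilon_i=0$, use the function $u_i$. If $\epsilon_i>0$, use the functions $f_r(u_i/\epsilon_i-j/2)$ of Lemma~\ref{upper}. Taking $r=3$ for $\min\{k,\lfloor p/3\rfloor\}$ of these criteria and $r=4$ for the rest gives \eqref{formula}.

For the lower bound, assume the criteria are irredundant at $x_0=0$ and vanish there. Choose vectors $e_i$ with $\lambda_i(e_i)=1$ and put $\Lambda=11+9\max_{i,j}|\lambda_j(e_i)|$. Scale each $\xi_i$ so that $\lambda_j(\xi_i)\geq\Lambda$ for $j\neq i$. For $\nu\in\{1,\dots,mN\}^m$ define
\begin{gather*}
q_\nu=2\sum_{i=1}^m\nu_i\xi_i,\qquad z(\nu)=(\lambda_1(q_\nu),\dots,\lambda_m(q_\nu)),\\
\Sigma^\pm_{\nu,i}=\{q_\nu\pm\xi_i+te_i:-1\leq t\leq9\}.
\end{gather*}

Replacing $X$, $u_i(x)$ and $\epsilon_i$ by $X/\eta$, $u_i(\eta x)/\eta$ and $\epsilon_i/\eta$ does not change $d_p(Q)$. As $\eta\to0$, the rescaled criteria converge to the $\lambda_i$ in $C^1$ on compact sets. There are finitely many segments $\Sigma^\pm_{\nu,i}$. So we may fix $\eta$, independently of the thresholds, such that after rescaling:
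\begin{itemize}
\item every segment lies in $X$;
\item $|u_j-\lambda_j|<1$ on every segment, for every $j$;
\item $u_i$ is strictly increasing in $t$ along $\Sigma^\pm_{\nu,i}$.
\end{itemize}
For linear criteria on $\mathbb R^n$, every $\eta>0$ has these properties. If the original thresholds are at most $\eta$, the rescaled ones are at most $1$. Let $\mathcal V$ be an embedding of the rescaled order with at most $p$ discontinuous members.

Along $\Sigma^\pm_{\nu,i}$, the function $u_i$ increases from below $z_i(\nu)$ to above $z_i(\nu)+8$. Hence there is a continuous path $\gamma^\pm_{\nu,i}:[0,8]\to\Sigma^\pm_{\nu,i}$ with $u_i(\gamma^\pm_{\nu,i}(s))=z_i(\nu)+s\epsilon_i$. By the choice of $\Lambda$,
\begin{align}\label{near}
\bigl|u_j(\gamma^\pm_{\nu,i}(s))-\lambda_j(q_\nu\pm\xi_i)\bigr|<\Lambda-10\qquad(j\neq i).
\end{align}

If $\epsilon_i=0$, the pair $(\gamma^+_{\nu,i}(0),\gamma^-_{\nu,i}(0))$ is not in $Q$, so some $v\in\mathcal V$ vetoes it. By \eqref{near}, $v\in\mathcal V_i(z(\nu))$. This set is therefore non-empty for every $\nu$.

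If $\epsilon_i>0$, take indices $\nu^1,\dots,\nu^N$ which differ only in the $i$th entry, listed so that this entry strictly increases. The points $z^g=z(\nu^g)$ have the same $i$th coordinate, since $\lambda_i(\xi_i)=0$. Put $\gamma_0=\gamma^-_{\nu^1,i}$ and $\gamma_h=\gamma^+_{\nu^h,i}$ for $h\geq1$. The point $q_\nu\pm\xi_i$ associated with $\gamma_h$ equals $q_{\nu^g}+a\xi_i$, where $a\leq-1$ if $h<g$ and $a\geq1$ if $h\geq g$. So \eqref{near} gives \eqref{between}, and by Lemma~\ref{large} some $\mathcal V_i(z^g)$ is large.

Thus each line of indices in direction $i$ has fewer than $N$ members for which $\mathcal V_i(z(\nu))$ is small. The proportion of all indices with this property is less than $1/m$. Consequently there is a single $\nu$ for which $\mathcal V_i(z(\nu))$ is large for every $i$ with $\epsilon_i>0$.

For this $\nu$, Lemma~\ref{disjoint} shows that $\mathcal V$ contains $k$ large sets and $m-k$ further non-empty sets, all pairwise disjoint. A large set of size three consists of discontinuous functions, so at most $\min\{k,\lfloor p/3\rfloor\}$ of the large sets have that size. Hence $|\mathcal V|\geq(m-k)+4k-\min\{k,\lfloor p/3\rfloor\}$.
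\end{proof}

We can now show that the bound inherited from Rabinovitch's theorem is sharp.

\begin{cor}\label{dimension}
Under either set of hypotheses for equality in Theorem~\ref{main}, $d(Q)=m+2k$, provided $m+2k\geq2$. For every $m\geq1$ there is a finite order of dimension $3m$ which is an intersection of $m$ semiorders.
\end{cor}

\begin{proof}
If $Q$ is the intersection of linear orders $L_\alpha$, the identity maps $X\to(X,L_\alpha)$ form an embedding. So $d(Q)\geq m+2k$ by Theorem~\ref{main}.

Conversely, take a real-valued embedding $v_1,\dots,v_r$ with $r=m+2k\geq2$. Let $L_j$ order $X$ by increasing $v_j$, breaking ties by decreasing $v_1+\dots+v_r$. Break the remaining ties by a fixed linear order if $j=1$ and by its reverse if $j>1$. Each $L_j$ extends $Q$. Let $x\neq y$ and $x\not\succ y$. If $v_j(x)<v_j(y)$ for some $j$, then $L_j$ puts $x$ below $y$. Otherwise $v_j(x)\geq v_j(y)$ for all $j$, with equality for some $j$. That $L_j$ puts $x$ below $y$ unless all the values agree, in which case $L_1$ or $L_2$ does. Hence $Q=\bigcap_jL_j$.

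For the last statement, take the coordinate functions on $\mathbb R^m$ with thresholds $1$, so that $d(Q)=3m$. An order whose finite suborders all have dimension at most a given integer satisfies the same bound, by the compactness theorem (see the final section of \cite{bergman}). So some finite suborder of $Q$ has dimension $3m$.
\end{proof}

\section{Some consequences of the main theorem}

Corollary 2 of \cite{carr} and the comment after it identify the continuous dimension with the order dimension. In fact the two can differ by any finite amount, even for linear criteria on three goods.

\begin{cor}
For all integers $a,b$ with $2\leq a\leq b\leq4a/3$, there is a threshold order $Q$ on $[0,1]^3$ with linear criteria such that $d(Q)=a$ and $d_0(Q)=b$.
\end{cor}

\begin{proof}
Put $m=3a-2b$ and $k=b-a$, so that $0\leq k\leq m$ and $m\geq1$. Take $m$ criteria of the form \eqref{circle}. Give $k$ of them small positive thresholds and the others threshold zero. Then $d(Q)=m+2k=a$ and $d_0(Q)=m+3k=b$.
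\end{proof}

\begin{ex}\label{luce}
Luce's semiorder is the order $x>y+\epsilon$ on $\mathbb R$, where $\epsilon>0$. It has order dimension three and continuous dimension four. Since $d_2(Q)=4$ as well, an embedding by three functions cannot contain even one continuous function.

Theorem 2 of \cite{carr} states that this order has no countable continuous embedding. Its proof infers from Baire's theorem that $\{x:v(x)>v(x-\epsilon)\}$ fails to be dense, in any given non-empty closed set, for \textit{every} $v$ in such an embedding. Baire's theorem gives this only for \textit{some} $v$, which is no contradiction. Indeed $f_4(s+1)=f_4(s)$ on all of $[0,1/2]$.

With $m$ goods, consider a consumer on $(0,\infty)^m$ who prefers $x$ to $y$ when $x_i>(1+\delta_i)y_i$ for every $i$. Taking logarithms gives linear criteria on $\mathbb R^m$. So the two dimensions are $3m$ and $4m$ for all positive $\delta_1,\dots,\delta_m$.
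\end{ex}

On a bounded domain, Theorem~\ref{main} does not say how small the thresholds must be. For the cube there is an estimate which is uniform in the number of criteria.

\begin{thm}\label{cube}
There is an absolute constant $C$ with the following property. Let $Q$ be the order on $[0,L]^m$, $L>0$, in which $x\succ y$ when $x_i>y_i+1$ for all $i$. Then
\begin{align*}
d(Q)\geq(3-C/L)m\quad\text{and}\quad d_0(Q)\geq(4-C/L)m.
\end{align*}
In particular $d(Q)=3m$ and $d_0(Q)=4m$ when $L>Cm$.
\end{thm}

\begin{proof}
Take $C=1600N$. We may assume $L\geq100$, since otherwise the lower bounds are negative. Put $M=\lfloor L/100\rfloor\geq L/200$ and fix an embedding $\mathcal V$. Choose $t,t_1,\dots,t_m$ independently and uniformly from $\{1,\dots,M\}$, and let
\begin{align*}
z=30\,(t+t_1,\dots,t+t_m)\in[60,60M]^m.
\end{align*}

Fix $i$, the numbers $t_j$ for $j\neq i$, and the sum $t+t_i$. Any $N$ increasing values of $t$ compatible with these data give points $z^1,\dots,z^N$ with the same $i$th coordinate $c$. Their other coordinates increase by at least $30$ at each step. Let $\gamma_h(s)$ have $i$th coordinate $c+s$. For $j\neq i$, let its $j$th coordinate be $z^1_j-15$ if $h=0$ and $z^h_j+15$ if $h\geq1$. These paths lie in the cube and satisfy \eqref{between}. By Lemma~\ref{large}, fewer than $N$ of the compatible values of $t$ make $\mathcal V_i(z)$ small.

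The sum $t+t_i$ takes fewer than $2M$ values. So $\mathcal V_i(z)$ is small with probability at most
\begin{align*}
\frac{2M\cdot M^{m-1}\cdot N}{M^{m+1}}\leq\frac{400N}{L}.
\end{align*}
For some $z$, therefore, at least $(1-400N/L)m$ of the disjoint sets $\mathcal V_i(z)$ are large. Each has at least three members, and at least four if $\mathcal V$ is continuous. This proves both inequalities. When $L>Cm$ they give $d(Q)>3m-1$ and $d_0(Q)>4m-1$, and the matching upper bounds follow by restriction from $\mathbb R^m$.
\end{proof}

We do not know whether $L$ must grow with $m$ for the exact values to hold. Some restriction on the thresholds is needed, however, because different criteria can share functions when the range is short.

\begin{ex}\label{coarse}
Consider the same order on $[0,3]^m$. For $m=1$ it needs three functions. Suppose two sufficed. For each $s\in[1,2]$, one would veto $(s+1,s)$ and the other $(s,s-1)$, as no function can veto both. Two points $s<s'$ of $[1,2]$ would assign these roles in the same way. The argument for \eqref{star} then shows that neither function vetoes $(s',s)$, although $s'\leq s+1$.

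For general $m$, however, $2m+1$ functions suffice. Let $b_1(x),b_2(x)$ be the binary digits of $\lfloor x_1\rfloor\in\{0,1,2,3\}$. Take $\lfloor x_1\rfloor$ together with the $2m$ functions $x_i-b_r(x)$. None of these vetoes a pair in $Q$. Suppose $x\not\succ y$, say $x_i\leq y_i+1$, and the first function does not veto $(x,y)$. Then $\lfloor x_1\rfloor>\lfloor y_1\rfloor$, so $b_r(x)=1$ and $b_r(y)=0$ for some $r$. It follows that $x_i-b_r(x)\leq y_i-b_r(y)$.
\end{ex}

\section{The case of Pareto embeddings}

A second notion of embedding is proposed in \cite{carr}, where it is shown that Luce's semiorder has no continuous embedding of that kind. We determine how large a discontinuous one must be.

\begin{define}
A \textit{Pareto embedding} of $Q$ is a family $\mathcal V$ of real-valued maps on $X$ such that $x\succ y$ if and only if $v(x)\geq v(y)$ for every $v\in\mathcal V$, with strict inequality for at least one.
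\end{define}

Orders of finite dimension which need uncountably many real functions in this sense are known; see Hack, Braun and Gottwald~\cite{hack}. The proof below uses the same count of disjoint intervals as the classical treatment of the lexicographic plane.

\begin{thm}\label{pareto}
Under either set of hypotheses for equality in Theorem~\ref{main}, suppose that at least one threshold is positive. Then the least cardinality of a Pareto embedding of $Q$ is $2^{\aleph_0}$.
\end{thm}

\begin{proof}
The indicator functions of the sets $\{y\}\cup\{x:x\succ y\}$, for $y\in X$, form a Pareto embedding. This gives the upper bound.

For the lower bound, take $i$ with $\epsilon_i>0$ and any index $\nu$ in the proof of Theorem~\ref{main}. For $s\in[0,1]$ put $x_s=\gamma^+_{\nu,i}(s+1)$ and $y_s=\gamma^-_{\nu,i}(s)$. Then $x_s\succ y_t$ if and only if $s>t$. Also $y_s\not\succ y_0$, since $u_i(y_s)-u_i(y_0)\leq\epsilon_i$.

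Let $\mathcal V$ be a Pareto embedding and let $0<s\leq1$. The points $x_s$ and $y_s$ compare differently with $y_0$, so some member of $\mathcal V$ distinguishes them. As $x_s\not\succ y_s$, some $v\in\mathcal V$ must then satisfy $v(x_s)<v(y_s)$.

For a fixed $v$, the intervals $(v(x_s),v(y_s))$ arising in this way are pairwise disjoint, because $t<s$ implies $v(y_t)\leq v(x_s)$. Each $v$ therefore accounts for only countably many $s$, and $|\mathcal V|\geq2^{\aleph_0}$.
\end{proof}

The uncountable lower bound sought in \cite{carr} for Luce's semiorder thus holds for Pareto embeddings, with no continuity assumption, while in the sense of \eqref{embed} four continuous functions suffice.

\end{document}
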